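# Global Linear Convergence of Infeasible Optimization from a Small Random Start: PCA and Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retraction-free methods for orthogonality constraints are known to converge linearly once they are near a minimizer. We show that starting them near the origin, far from the constraint set, gives global guarantees for two basic problems. The method is the Euclidean form of the landing iteration, with constant parameters and a Gaussian initial point. For weighted principal component analysis (PCA) with distinct weights and distinct leading eigenvalues, it finds all ordered components, with high probability, in polynomially many iterations. The coefficient of $\log(1/\varepsilon)$ in this count can be smaller than the local Polyak–Łojasiewicz (PŁ) constant predicts. With suitable weights it is of the order of the *largest* inverse eigengap, whereas constant-step Riemannian gradient descent pays their *sum*. This result assumes exact arithmetic and an initial scale that is exponentially small in the iteration count. For nearly orthogonally decomposable quartic objectives with positive coefficients on the orthogonal group, an inverse-polynomial scale and penalty suffice, and the method converges linearly to a global minimizer after polynomially many steps. This covers $\ell^4$ dictionary learning from polynomially many samples.

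## I. Introduction

Principal component analysis, independent component analysis (ICA) and orthogonal dictionary learning all search for an orthonormal frame. Each is an instance of

$$\min_{x\in\mathbb R^{d\times r}} f(x)\quad\text{s.t.}\quad x\in \mathrm{St}(d,r)\triangleq\{x: x^\top x=I_r\}.\tag{1}$$

Feasible methods restore the constraint after every step by a retraction. Landing methods [2], [3] and their relatives [4] use only matrix products and satisfy the constraint in the limit. Sun, Chen, Garcia and Shahrampour [1] proved that landing converges linearly near a minimizer that satisfies a Riemannian PŁ condition. In their PCA experiment it also keeps pace with Riemannian gradient descent (GD).

That theorem does not say whether, or when, the iterates reach such a neighborhood. It also treats infeasibility as an error, to be kept inside a thin safety region. We ask whether the freedom to leave the manifold can itself produce global convergence, and a better rate than feasible GD.

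Near the origin, the entries of $x$ in a hidden basis grow almost independently. The first entry to become large suppresses its row and column, and the remaining entries repeat the process. The trajectory thus performs deflation, although the update treats all columns at once. We make this precise as follows.

1. Section II states the algorithm. It is the Euclidean form of landing, due to Gao, Liu and Yuan [4], which differs from the canonical form studied in [1] in its first term.
2. Section III proves global linear convergence for weighted PCA (Theorem 1), a lower bound for constant-step Riemannian GD (Proposition 1), and global linear convergence for nearly decomposable quartics (Theorem 2). The initial scale is exponentially small in Theorem 1 and polynomially small in Theorem 2.
3. Section IV derives two consequences. For PCA, the coefficient of $\log(1/\varepsilon)$ can beat that of Riemannian GD by a factor of order $r$, even if the latter uses its best weights. For dictionary learning and ICA with positive excess kurtosis, a single run recovers the whole basis.

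### A. Related Literature

*1) Retraction-free approaches.* Global results for general objectives concern stationarity [3]–[6]. Linear and faster rates are local [1], [7].

*2) PCA and dictionary learning.* The gradient flow of the weighted PCA cost reaches a minimizer from almost every start [8], and a local PŁ inequality holds [10]. Neither fact bounds the time spent near saddle points, which can be exponential for general strict-saddle functions [11]. Global rates are known for the unweighted cost, which determines only a subspace [12], [13]. They are also known for methods that inject noise [14], [15]. For $\ell^4$ maximization on the orthogonal group, Zhai et al. [16] prove local convergence of a feasible iteration and conjecture global convergence. We use a different iteration and do not settle their conjecture.

We are not aware of an earlier polynomial bound, for a growing number of columns, for a randomly initialized noise-free gradient method on either objective. Specialized algorithms, such as orthogonal iteration and the tensor power method with explicit deflation [17], do solve the underlying problems in polynomial time. We do not claim to outperform them.

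*3) Small initialization.* The idea that a small start causes incremental learning comes from matrix and tensor factorization [18]–[20]. The greedy order in Theorem 2 appears in [21], for a fixed number of spikes, and in [22], for shallow networks. Here the constraint terms assign each direction to exactly one column, so the number of columns can equal the dimension and no overparameterization is needed.

## II. Problem Formulation

### A. Notations

We write $\mathrm{sym}(B)=(B+B^\top)/2$, $\mathrm{skew}(B)=(B-B^\top)/2$ and $i\wedge j=\min\{i,j\}$. The iterate at time $t$ is $x(t)$, with entries $x_{ij}(t)$, and a superscript $+$ denotes the next iterate. The largest absolute entry is $\|x\|_{\max}$. The induced norm of a linear map on entries is its largest absolute row sum. The set of global minimizers of (1) is $\mathcal S$. The constants $C,c_1,c_2$ and those hidden in $O(\cdot)$ are absolute. Throughout, $d\ge2$ and $\delta\in(0,1)$.

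### B. Riemannian Optimization

In the Euclidean metric, the Riemannian gradient on $\mathrm{St}(d,r)$ is

$$\mathrm{grad} f(x)=\nabla f(x)-x\,\mathrm{sym}(x^\top\nabla f(x)).\tag{2}$$

Riemannian GD with retraction $\mathcal R$ is the iteration $x^+=\mathcal R_x(-\alpha\,\mathrm{grad} f(x))$; see [9]. The polar, QR, Cayley and exponential retractions are real-analytic on the whole tangent bundle.

### C. Retraction-Free Algorithm

Formula (2) makes sense at every matrix, which gives the following method [4].

> **Algorithm 1: Euclidean landing from a small random start**
>
> **Input:** scale $\sigma>0$, step size $\alpha>0$, penalty $\lambda\ge0$.
>
> 1. Set $x(0)=\sigma g$, where $g$ has independent standard normal entries.
> 2. Repeat $\;x^+=x-\alpha\left[\mathrm{grad} f(x)+\lambda\,x(x^\top x-I_r)\right]$.

The algorithm in [1] uses $\mathrm{skew}(\nabla f(x)x^\top)x$ in place of (2). For homogeneous $f$, both parts of that expression have the same degree, so shrinking $x$ does not decouple the columns. In (2), the coupling term has degree two higher than $\nabla f$. Our proofs rely on this difference.

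## III. Theoretical Analysis

### A. Technical Assumptions

**Assumption 1 (Weighted PCA).** We have $r<d$ and $f(x)=-\frac12\mathrm{Tr}(x^\top AxD)$. The symmetric matrix $A$ has eigenvalues $a_1>\dots>a_r>a_{r+1}\ge\dots\ge a_d\ge0$. The weights are $D=\mathrm{diag}(b_1,\dots,b_r)$ with $b_1>\dots>b_r>b_{r+1}\triangleq0$.

This is the test problem of [1]. Its minimizers are the frames $[\pm u_1,\dots,\pm u_r]$ of leading eigenvectors. Define

$$\mu\triangleq\min_{k\le r}\,(a_k-a_{k+1})(b_k-b_{k+1}),\qquad 
\nu\triangleq\min_{k\le r}\,\min\{b_k(a_k-a_{k+1}),\;a_k(b_k-b_{k+1})\}.$$

At a minimizer, the Riemannian Hessian has eigenvalues

$$\tfrac12(a_i-a_j)(b_i-b_j)\quad(i<j\le r),\qquad b_j(a_j-a_i)\quad(j\le r<i).\tag{3}$$

In the canonical metric, the first family is doubled. The local PŁ constant is therefore of order $\mu$, a product of two gaps. Each term of $\nu$ contains only one gap, and $\nu\ge\mu$.

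**Assumption 2 (Nearly Decomposable Quartic).** We have $r=d$ and $f(x)=-\frac14\sum_j\mathcal T(v_j,v_j,v_j,v_j)$, where $v_j$ is column $j$ of $x$ and

$$\mathcal T=\sum_{i=1}^d a_i\,u_i^{\otimes4}+\mathcal N .$$

The $u_i$ are orthonormal, $0<a_*\le a_i\le1$, and $\mathcal N$ is a symmetric tensor of spectral norm $\eta$.

Algorithm 1 is equivariant under orthogonal transformations of $\mathbb R^d$, and the law of $g$ is invariant under them. All proofs therefore use the basis $(u_i)$. We write $z_k=|x_{kk}|$, with $z_k=0$ for $k>r$.

### B. Growth Envelopes

Let Assumption 1 hold, with $\lambda\ge a_1b_1$ and $\alpha=1/(10\lambda)$. After dividing $f$ by $\lambda$, we may take $\lambda=1$. Then $a_ib_j\in[0,1]$ and $\mu\le\nu\le1$. With $\omega_{ij}=(1+a_ib_j)/10\in[0.1,0.2]$, Algorithm 1 reads

$$x_{ij}^+=(1+\omega_{ij})x_{ij}-\sum_{l\le d,\;m\le r}\frac{\omega_{lm}+\omega_{lj}}2\,x_{im}x_{lm}x_{lj}.\tag{4}$$

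The entries will have exponentially different sizes. The difficulty is to show that large entries do not cancel a small diagonal entry that is needed later. We control this with envelopes that grow at the rates of the linear part of (4) and then freeze.

Fix $h>0$ and $P\ge1$. Put $\gamma_{ij}=\log(1+\omega_{ij})$ and $t_k=h/\gamma_{kk}$, with $t_k=\infty$ for $k>r$. Then $5h\le t_1<\dots<t_r$. Define

$$E_{ij}(t)=\exp\big(-h+\gamma_{ij}\min\{t,t_{i\wedge j}\}\big)\le1 .$$

Let $\hat E_{ij}(t)$ equal $E_{ij}(t)$ for $t\le t_{i\wedge j}$, and $PE_{ij}(t)$ afterwards. The row and column envelopes are $R_i=\max_m\hat E_{im}$ and $R'_j=\max_l\hat E_{lj}$. Both are nondecreasing in $t$.

**Lemma 1 (Envelope Inequalities).** *For $i\ne j$ we have $E_{ij}(t)\le e^{-\nu h/3}$. If $P^2\le e^{\mu h/5}$, then*

$$R_i(t)\,R'_j(t)\le E_{ij}(t)\qquad\text{whenever }t\le t_{i\wedge j}.$$

*Proof.* Write $\gamma_{ij}=\gamma(a_ib_j)$, where $\gamma(y)=\log(1.1+0.1y)$. Let $i,j\ge k$. Since $\gamma'\ge1/12$ on $[0,1]$,

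$$\gamma_{kk}-\gamma_{ij}\ge\nu/12\quad\text{if }(i,j)\ne(k,k).\tag{5}$$

Taking $k=i\wedge j$ and using $t_k\ge5h$ proves the first claim. The identity

$$(1+\omega_{kk})(1+\omega_{ij})-(1+\omega_{ik})(1+\omega_{kj})=0.11\,(a_k-a_i)(b_k-b_j)$$

gives

$$\gamma_{kk}+\gamma_{ij}-\gamma_{ik}-\gamma_{kj}\ \ge\ \tfrac{\mu}{14}\,\mathbf 1[i>k\text{ and }j>k].\tag{6}$$

The derivative of $y\gamma'(y)/\gamma(y)$ has the sign of $11\gamma(y)-y$, which is positive on $[0,1]$. Hence $\gamma(cy)/\gamma(y)$ is nonincreasing in $y$ for each $c\in[0,1]$. For $k<i\wedge r$, this fact and (5) yield

$$\frac{\gamma_{i,k+1}}{\gamma_{k+1,k+1}}-\frac{\gamma_{ik}}{\gamma_{kk}}
\ \ge\ \frac{\gamma_{ik}}{\gamma_{k+1,k}}\cdot\frac{\gamma_{kk}-\gamma_{k+1,k}}{\gamma_{kk}}\ \ge\ \frac12\cdot\frac{5\nu}{12}\ \ge\ \frac\nu5 .$$

The same argument applies to columns. Therefore

$$PE_{ik}(\infty)\le E_{i,k+1}(\infty)\quad(k<i\wedge r),\qquad PE_{kj}(\infty)\le E_{k+1,j}(\infty)\quad(k<j).\tag{7}$$

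Now let $t\le t_{i\wedge j}$, and let $n\le i\wedge j$ be the least index with $t\le t_n$. By (7) and monotonicity of $\gamma$,

$$R_i=\max\{E_{in}(t),PE_{i,n-1}(\infty)\},\qquad R'_j=\max\{E_{nj}(t),PE_{n-1,j}(\infty)\}.$$

The second terms are absent if $n=1$. We bound the four products.

First, (6) gives $E_{in}E_{nj}\le E_{nn}E_{ij}\le E_{ij}$. Second, (6) with $k=n-1$ gives

$$P^2E_{i,n-1}(\infty)E_{n-1,j}(\infty)\le P^2e^{-\mu h/3}E_{ij}(t_{n-1})\le E_{ij}(t).$$

Third, (7) and (6) give

$$PE_{i,n-1}(\infty)\le e^{-t_n(\gamma_{nn}-\gamma_{in})}\le e^{-t(\gamma_{nj}-\gamma_{ij})}=E_{ij}(t)/E_{nj}(t).$$

The fourth product is symmetric to the third. ∎

### C. Global Linear Convergence for PCA

**Theorem 1.** *Let Assumption 1 hold, and take $\lambda\ge a_1b_1$ and $\alpha=1/(10\lambda)$. Suppose that*

$$\log\frac1\sigma\ \ge\ C\,\frac\lambda\mu\,\log\frac{d\lambda}{\mu\delta},\tag{8}$$

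*and put $T=\lceil30\log(1/\sigma)\rceil$. With probability at least $1-\delta$, there is an $x^*\in\mathcal S$ such that Algorithm 1, in exact arithmetic, satisfies*

$$\|x(t)-x^*\|_F\le\sigma^{\nu/(7\lambda)}\Big(1-\frac{\mu}{40\lambda}\Big)^{t-T}\qquad\text{for all }t\ge T.$$

*In particular, with $\sigma$ chosen according to the target accuracy $\varepsilon$, the number of iterations is*

$$O\Big(\frac\lambda\mu\log\frac{d\lambda}{\mu\delta}+\frac\lambda\nu\log\frac1\varepsilon\Big).\tag{9}$$

*Proof.* Normalize $\lambda=1$ and let $M=2d^2/\delta$. By a union bound, with probability at least $1-\delta$ we have $|g_{ij}|\le M$ and $|g_{kk}|\ge1/M$ for all indices. Fix such a $g$, and set

$$\ell=\log\tfrac1\sigma,\quad N=MT,\quad\vartheta=N^{-5},\quad h=\log\tfrac\vartheta\sigma,\quad P=2N^{2c_1},\quad\epsilon_0=Pe^{-\nu h/3}.$$

The constant $c_1$ is fixed in Step 2. By (8), the ratio $\mu\ell/\log N$ is as large as we wish when $C$ is large. We may therefore assume

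$$h\ge\ell/2,\qquad P^2\le e^{\mu h/5},\qquad P\epsilon_0\le N^{-8},\qquad d\epsilon_0\le\sigma^{\nu/7}.\tag{10}$$

Let $\tau_k=\lfloor t_k\rfloor+1$. We prove three statements by induction on $t\le T$.

- **(H1)** If $t\le\tau_{i\wedge j}$, then $|x_{ij}(t)-\sigma g_{ij}(1+\omega_{ij})^t|\le\sigma(1+\omega_{ij})^t/(2M)$.
- **(H2)** We have $z_k(t)\le1.1$, and $|x_{ij}(t)|\le\epsilon_0$ for $i\ne j$.
- **(H3)** If $t\le t_i$, every entry of row $i$ has modulus at most $2M\vartheta R_i(t)$. If $t\le t_j$, every entry of column $j$ has modulus at most $2M\vartheta R'_j(t)$.

Statement (H1) implies

$$|x_{ij}(t)|\le2M\vartheta E_{ij}(t)\quad(t\le\tau_{i\wedge j}),\qquad z_k(\tau_k)\ge\frac{\vartheta}{2M}.\tag{11}$$

All three statements hold at time $0$. Assume that they hold before time $t$.

*Step 1: free growth.* Let $s<t\le\tau_{i\wedge j}$. By (H2), (H3) and Lemma 1, the sum in (4) at time $s$ has modulus at most

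$$0.22\,d^2(2M\vartheta)^2R_i(s)R'_j(s)\le M^3\vartheta^2E_{ij}(s)=M^3\vartheta\,\sigma(1+\omega_{ij})^s .$$

The accumulated error, relative to $\sigma(1+\omega_{ij})^t$, is at most $TM^3\vartheta\le1/(2M)$. This proves (H1).

*Step 2: the diagonal lands.* For $i=j=k$, each cubic term of (4) other than $x_{kk}^3$ contains two off-diagonal factors. Hence

$$|z_k^+-F(z_k)|\le M\epsilon_0^2,\qquad F(z)=z+\omega_{kk}z(1-z^2).$$

On $[\vartheta/(2M),1/2]$ this gives $1.07z_k\le z_k^+\le0.6$. On $[1/2,1.1]$, the identity $1-F(z)=(1-z)(1-\omega_{kk}z(1+z))$ shows that the interval is preserved and that

$$|1-z_k^+|\le0.925\,|1-z_k|+M\epsilon_0^2.\tag{12}$$

By (11), $z_k$ enters this interval within $O(\log N)$ steps of $\tau_k$, and $z_k(t)\le1.1$. Before $\tau_k$, the values of $z_k$ sum to at most $2MT\vartheta\le1$. With $\Delta_k(s)=|z_k(s)-\mathbf 1[s\ge\tau_k]|$, we obtain

$$\sum_{s\le t}\Delta_k(s)\le c_1\log N\tag{13}$$

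for an absolute constant $c_1$. For $k>r$ we have $\Delta_k=0$.

*Step 3: the off-diagonal entries stay small.* For $i\ne j$, keep the terms of (4) with exactly one off-diagonal factor. Up to an error of at most $M\epsilon_0^2$,

$$x_{ij}^+=\Big[1+\omega_{ij}-\omega_{jj}z_j^2-\frac{\omega_{ii}+\omega_{ij}}2z_i^2\Big]x_{ij}\pm\frac{\omega_{ji}+\omega_{jj}}2z_iz_j\,x_{ji}.\tag{14}$$

Terms containing $z_i$ are absent when $i>r$. In the three limiting cases, the moduli of the two coefficients sum as follows.

| Case | Sum of moduli |
|---|---|
| $j<i$ and $(z_i,z_j)=(0,1)$ | $1-(\omega_{jj}-\omega_{ij})$ |
| $i<j$ and $(z_i,z_j)=(1,0)$ | $1-\frac12(\omega_{ii}-\omega_{ij})$ |
| $(z_i,z_j)=(1,1)$ | $1-\frac12(\omega_{ii}+\omega_{jj}-\omega_{ij}-\omega_{ji})$ |

Each value is at most $1-\mu/20$.

Fix $k<m$ with $k\le r$, and consider the pair $(x_{km},x_{mk})$, or only $x_{mk}$ if $m>r$. Up to time $\tau_k$ it is bounded by $e^{-\nu h/3}$, by (11) and Lemma 1. From then on, the table shows that the linear map (14) has norm at most $1+\Delta_k+\Delta_m$. By (13), every product of consecutive such maps has norm at most $P/2$. At time $t$ the pair is therefore bounded by

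$$\tfrac P2\big(e^{-\nu h/3}+TM\epsilon_0^2\big)\le\epsilon_0 .$$

This proves (H2).

*Step 4: waiting rows and columns.* Let $t\le t_i$. Entries $x_{ik}$ with $t\le\tau_{i\wedge k}$ are covered by (11). Otherwise $k<i$ and $t>\tau_k$. For $\tau_k\le s<t$, write

$$x_{ik}^+=(1+\omega_{ik}-\omega_{kk}z_k^2)\,x_{ik}+\xi .$$

The coefficient has modulus at most $1+\Delta_k$. Each term of $\xi$ is an entry of row $i$ times two more entries, at least one of them off-diagonal. Thus $|\xi|\le M\epsilon_0\cdot2M\vartheta R_i(s)$, and

$$|x_{ik}(t)|\le2M\vartheta\cdot\tfrac P2\big(E_{ik}(t)+TM\epsilon_0R_i(t)\big)\le2M\vartheta R_i(t).$$

The last inequality uses $PE_{ik}(t)\le R_i(t)$ and (10). For $x_{kj}$ with $k<j$, the same argument applies with the coefficient $1+\omega_{kj}-\frac12(\omega_{kk}+\omega_{kj})z_k^2$ and the envelope $R'_j$. This proves (H3) and completes the induction.

*Step 5: the local phase.* Since $\tau_r\le11\ell$, every $z_k$ has obeyed (12) for at least $18\ell$ steps by time $T$. Hence $\|x(T)-x^*\|_{\max}\le\epsilon_0$ for some $x^*\in\mathcal S$.

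The Jacobian of (4) at $x^*$ acts by $1-2\omega_{kk}$ on diagonal entries and by (14) on the others. Its norm is at most $1-\mu/20$. The Taylor remainder is at most $M\|x-x^*\|_{\max}^2$. Also $M\epsilon_0\le\mu/40$, by (10) and $T\ge1/\mu$. So the error contracts by the factor $1-\mu/40$ at every later step, and the last inequality in (10) gives the stated bound. ∎

For fixed $\sigma$, the eventual rate is still governed by $\mu$. The gain in (9) arises because the trajectory reaches the manifold with an error that is already at most $\sigma^{\nu/(7\lambda)}$.

### D. A Lower Bound for Riemannian Gradient Descent

A feasible method has no initial scale to choose: the only rotation-invariant distribution on $\mathrm{St}(d,r)$ is the uniform one. A standard cone argument shows that Riemannian GD from such a start cannot beat its local rate.

**Proposition 1.** *Let Assumption 1 hold, and put $\kappa=b_1(a_1-a_d)/\mu$. Consider Riemannian GD in the Euclidean or canonical metric, with any constant step size and any retraction that is real-analytic on the tangent bundle. For almost every initial point, either the iterates do not converge to a point of $\mathcal S$, or*

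$$\liminf_{t\to\infty}\ \mathrm{dist}(x(t),\mathcal S)^{1/t}\ \ge\ \frac{\kappa-1}{\kappa+1}.$$

*In the latter case, accuracy $\varepsilon$ takes at least $\big(\frac{\kappa-1}2-o(1)\big)\log\frac1\varepsilon$ iterations as $\varepsilon\to0$.*

*Proof.* We may assume $\kappa>1$. The iteration map $\Phi$ is analytic on a connected manifold. At a maximizer of $f$, its differential $I-\alpha\,\mathrm{Hess} f$ is invertible. The critical set of $\Phi$ is therefore null, so preimages of null sets are null.

Use normal coordinates at a point of the finite set $\mathcal S$. There the differential of $\Phi$ is symmetric. By (3), its spectral radius $\varrho$ is at least $(\kappa-1)/(\kappa+1)$, whatever $\alpha$ is. Let $V$ be spanned by the eigenvectors whose eigenvalues have modulus $\varrho$, and let $\varrho'<\varrho$ bound the other moduli. Define

$$|w|=\max\{\|w_V\|,\|w_{V^\perp}\|\},\qquad\mathcal C=\{w\ne0:\|w_V\|\ge\|w_{V^\perp}\|\}.$$

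On a small ball, the nonlinear part of $\Phi$ is $\beta$-Lipschitz in this norm, with $\varrho'+\beta<\varrho-\beta$. If two points of the ball differ by an element of $\mathcal C$, so do their images, and the norm of the difference is multiplied by at least $\varrho-\beta$.

Let $Z$ be the set of points whose orbits stay in the ball and avoid $\mathcal C$. These orbits are $O((\varrho'+\beta)^t)$. Hence no two points of $Z$ differ by a nonzero element of $V$, and $Z$ is null by Fubini's theorem.

Thus almost every convergent orbit eventually lies in $\mathcal C$ and stays there. Compare it with the fixed point and let $\beta\to0$ to obtain the rate. The iteration count follows from $\log\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}$. ∎

### E. Global Linear Convergence for Quartic Objectives

For quartic objectives, growth near the origin is superlinear. Small differences between initial entries then separate their landing times, so a polynomially small start is enough.

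**Theorem 2.** *Let Assumption 2 hold, and suppose that*

$$\alpha=\tfrac1{10},\qquad\sigma\le(a_*\delta/d)^C,\qquad0\le\lambda\le\sigma^4,\qquad\eta\le\sigma^4 .$$

*Put $T=\lceil24d^4/(a_*\delta^2\sigma^2)\rceil$. With probability at least $1-\delta$, there is a global minimizer $x^*$ of (1) such that Algorithm 1 satisfies*

$$\|x(t)-x^*\|_F\le(1-a_*/20)^{t-T}\qquad\text{for all }t\ge T.$$

*Up to order and signs, the columns of $x^*$ are within $2\sqrt{d\eta/a_*}$ of $u_1,\dots,u_d$.*

*Proof.* Let $M=4d^4/(a_*\delta^2)\ge64$, so that $T=\lceil6M/\sigma^2\rceil$. Taking $C$ large makes $\sigma$ smaller than any fixed negative power of $M$, which we use throughout.

*Step 1: the order of landing.* Put $\theta_{ij}=1/(a_ig_{ij}^2)$. These variables are independent, have densities bounded by $1/2$, and exceed $M$ with probability at most $(a_*M)^{-1/2}$. With probability at least $1-\delta$, they all lie in $[1/M,M]$ and are pairwise $1/M$ apart.

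Select the smallest one, delete its row and column, and repeat. The algorithm commutes with column permutations, so after relabeling we may assume

$$\theta_{ij}\ge\theta_{kk}+1/M\qquad\text{for }i,j\ge k,\ (i,j)\ne(k,k).\tag{15}$$

Set $T_k=\lfloor5(\theta_{kk}+\frac1{2M})/\sigma^2\rfloor$ and $\zeta=\sigma^{4/3}$.

We will use the following comparison. Let $(i,j)$ be as in (15). Suppose that $y_s\ge0$, $y_0=\sigma|g_{ij}|$ and $y_{s+1}\le y_s+\alpha a_iy_s^3+\xi_s$, with nonnegative errors $\xi_s$ of total at most $\zeta$. By induction, $y_s+\sum_{u\ge s}\xi_u$ is at most the solution of $Y'=\alpha a_iY^3$ with $Y(0)=y_0+\zeta$. For $s\le T_k$, (15) gives

$$Y(s)^{-2}=(y_0+\zeta)^{-2}-\frac{a_is}5\ge\frac{a_*}{4M\sigma^2},\qquad\text{and hence}\quad y_s\le M\sigma.\tag{16}$$

*Step 2: reduced equations.* For $k<m$, let $n_{km}=\max\{|x_{km}|,|x_{mk}|\}$, and put $Q=\sum_{k<m}(z_k^3+z_m^3)\,n_{km}$. We prove by induction on $t\le T$ that

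$$z_k(t)\le1.1,\qquad n_{km}(t)\le M^3\sigma,\qquad\sum_{s\le t}Q(s)\le\sqrt\sigma.\tag{17}$$

This holds at time $0$. Assume that it holds before time $t$. All times in Steps 2–5 are at most $t$.

When $\eta=\lambda=0$, the update is

$$x_{ij}^+=x_{ij}+\alpha a_ix_{ij}^3-\frac\alpha2\sum_{l,m}a_l\big(x_{im}x_{lm}x_{lj}^3+x_{im}x_{lm}^3x_{lj}\big).$$

Its leading terms are

$$z_k^+=F_k(z_k),\qquad F_k(z)\triangleq z+\alpha a_kz^3(1-z^2),\tag{18}$$

$$x_{ij}^+=\Big[1+\alpha a_ix_{ij}^2-\alpha a_jz_j^4-\frac\alpha2a_iz_i^4\Big]x_{ij}\pm\frac\alpha2a_jz_iz_j^3\,x_{ji}\qquad(i\ne j).\tag{19}$$

The omitted monomials are of three kinds.

- A cubed diagonal entry multiplies two off-diagonal entries, one of which lies in its row or column. Such a term is at most $M^3\sigma Q$.
- There are at least four off-diagonal factors. Such a term is at most $M^{O(1)}\sigma^4$.
- The monomial is $x_{ii}^2x_{ij}^3$ or $x_{ii}x_{jj}x_{ji}^3$. The inequality $z^2n^3\le z^3n^2+n^5$, with $z=\max\{z_i,z_j\}$, reduces these to the previous two bounds.

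The tensor $\mathcal N$ and the penalty contribute at most $M^{O(1)}\sigma^4$. So for a suitable $c_2$, equations (18) and (19) hold up to errors bounded by

$$\xi(s)\triangleq M^{c_2}\big(\sigma Q(s)+\sigma^4\big),\qquad\text{where}\quad\sum_{s<t}\xi(s)\le\zeta/2 .$$

*Step 3: the diagonal lands on time.* Let $\tau_k$ be the first time at which $z_k\ge0.9$, and put $t'=\tau_k\wedge t$. Summing (18) gives

$$\sum_{s<t'}\alpha a_kz_k(s)^3\le6.\tag{20}$$

Up to time $t'$ we also have $z_k\ge z_k(0)-\zeta\ge\sigma/(2\sqrt M)$. For $0<z\le1$, the inequality $1-(1+u)^{-2}\ge2u-3u^2$ gives

$$z^{-2}-F_k(z)^{-2}\ge2\alpha a_k(1-2z^2).$$

Sum this over $s<t'$. The errors $\xi$ contribute at most $16M^{3/2}\sigma^{-5/3}$. Moreover $\sum z_k^2\le M^{O(1)}/\sigma$, by (20) and $z^2\le\sigma+z^3/\sqrt\sigma$. Since $z_k(0)^{-2}=a_k\theta_{kk}/\sigma^2$, we obtain

$$\tau_k\wedge t\le5\theta_{kk}/\sigma^2+M^{O(1)}\sigma^{-5/3}<T_k .$$

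From time $\tau_k$ on, the identity $1-F_k(z)=(1-z)(1-\alpha a_kz^3(1+z))$ gives

$$|1-z_k^+|\le(1-a_*/10)\,|1-z_k|+\xi.\tag{21}$$

In particular, $z_k$ stays in $[0.9,1.1]$.

*Step 4: competing entries are still small.* Let $k<m$. By (18) and (16), $z_m\le M\sigma$ up to time $T_k$. During this period, the last term of (19) is at most $\xi$ for both $x_{km}$ and $x_{mk}$, provided $c_2$ is large enough. The bracket in (19) lies between $0$ and $1+\alpha a_ix_{ij}^2$. Applying (16) with errors $2\xi$ gives $n_{km}\le M\sigma$ up to time $T_k$.

*Step 5: competing entries are suppressed.* Let $s\ge\tau_k$. For $x_{mk}$, the moduli of the coefficients in (19) sum to at most

$$1+\alpha n_{km}^2-\alpha a_kz_k^3(z_k-z_m/2).$$

For $x_{km}$, they sum to at most

$$1+\alpha n_{km}^2-\tfrac\alpha2a_kz_k^4-\alpha a_mz_m^3(z_m-z_k/2).$$

Using $z_k\in[0.9,1.1]$ and $z_m\le1.1$, we conclude that

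$$n_{km}^+\le(1-a_*/50)\big(1+\alpha a_mz_m^3\,\mathbf 1[s<\tau_m]\big)\,n_{km}+\xi .$$

By (20), it follows that

$$n_{km}(s)\le e^6\Big[(1-\tfrac{a_*}{50})^{s-\tau_k}M\sigma+\sum_{\tau_k\le u<s}(1-\tfrac{a_*}{50})^{s-1-u}\xi(u)\Big]\le M^3\sigma.\tag{22}$$

By (22), the pair $(k,m)$ contributes at most $M^{O(1)}\sigma$ to $\sum_sQ(s)$ from time $\tau_k$ on. By (20) and Step 4, the same bound holds before $\tau_k$. Hence $\sum_{s\le t}Q(s)\le M^{O(1)}\sigma\le\sqrt\sigma$, which completes the proof of (17).

*Step 6: global optimality and the local phase.* Since $T-T_d\ge\sigma^{-2}$, inequalities (21) and (22) give $\|x(T)-\Pi\|_{\max}\le\sigma$ for a diagonal sign matrix $\Pi$.

Let $x^*$ be any global minimizer. Comparing $f(x^*)$ with $f(I)$ gives

$$\sum_ia_i\Big(1-\sum_j(x^*_{ij})^4\Big)\le2d\eta .$$

The rows of $x^*$ are unit vectors, so each contains an entry whose square is at least $1-2d\eta/a_*$. These entries lie in distinct columns, which proves the last claim of the theorem. The function $f$ is invariant under signed column permutations. We may therefore choose $x^*$ with $\|x^*-\Pi\|_{\max}\le\sigma$. Being feasible and stationary, it is a fixed point of Algorithm 1.

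When $\eta=\lambda=0$, equations (18) and (19) show that the Jacobian at $\Pi$ has absolute row sums $1-2\alpha a_k$ and $1-\alpha(a_i+a_j)/2$. Within distance $3\sigma$ of $\Pi$, the true Jacobian differs from this one by at most $M^{O(1)}\sigma$. The iteration therefore contracts $\|x-x^*\|_{\max}$ by the factor $1-a_*/20$ from time $T$ on. Since $2d\sigma\le1$, the theorem follows. ∎

## IV. Applications

### A. Ordered PCA

Let $A$ be as in Assumption 1, with $a_d\le a_1/2$. Write $\Gamma_k=a_1/(a_k-a_{k+1})$ for the inverse relative gaps. The weights $D$ are the user's choice, and adding a multiple of $I$ to $A$ changes $f$ on the manifold only by a constant.

**Corollary 1.** *Run Algorithm 1 on $A+a_1I$, with $b_k=1-\frac{k-1}{2r}$ for $k\le r$, with $\lambda=2a_1$, and with $\alpha$ and $\sigma$ as in Theorem 1. The coefficient of $\log(1/\varepsilon)$ in (9) is then $O(\max_{k\le r}\Gamma_k)$. For every choice of weights and shift, the number $\kappa$ in Proposition 1 is at least $\frac12\sum_{k\le r}\Gamma_k$.*

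*Proof.* The smallest gap is at most $a_1/r$. With the stated weights and shift, $\nu$ is therefore at least half the smallest gap, so $\lambda/\nu\le4\max_k\Gamma_k$. For arbitrary weights,

$$b_1=\sum_{k\le r}(b_k-b_{k+1})\ge\mu\sum_{k\le r}(a_k-a_{k+1})^{-1},$$

and $a_1-a_d\ge a_1/2$. ∎

For equal gaps, the two coefficients differ by a factor of order $r$.

The separation can also be quadratic. Take $r\ge2$ and $a_k=b_k=1-(k-1)\Delta$ for $k\le r$, where $r\Delta\le1/2$. Let the other eigenvalues vanish and set $\lambda=1$. Then $\kappa=\Delta^{-2}$, while $\lambda/\nu\le2\sqrt\kappa$. Both comparisons concern the coefficient of $\log(1/\varepsilon)$. They do not apply to feasible methods with momentum.

### B. Dictionary Learning and ICA

Let $y_1,\dots,y_n$ be independent copies of $y=Us$, where $U=[u_1,\dots,u_d]$ is orthogonal. Assume that the coordinates of $s$ are independent and centered, with unit variance and eighth moments at most $m_8$. Assume also that their excess kurtoses $\chi_i$ lie in $[a_*\chi,\chi]$ for some $\chi>0$. The normalized Bernoulli–Gaussian model of [16] is an example. Define

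$$f(x)=-\frac1{4\chi}\sum_{j=1}^d\Big(\frac1n\sum_{l=1}^n\langle v_j,y_l\rangle^4-3\|v_j\|^4\Big).$$

On the orthogonal group, minimizing $f$ is the same as maximizing $\sum_l\|x^\top y_l\|_4^4$.

**Corollary 2.** *Let $\sigma=(a_*\delta/d)^C$, take $\alpha$ and $\lambda$ as in Theorem 2, and suppose $n\ge d^4m_8/(\delta\chi^2\sigma^8)$. With probability at least $1-2\delta$, Algorithm 1 comes within $\varepsilon$ of a global maximizer of the empirical $\ell^4$ objective in $(d/(a_*\delta))^{O(1)}+O(a_*^{-1}\log(1/\varepsilon))$ iterations.*

*Proof.* We have $\mathbb E\langle v,y\rangle^4-3\|v\|^4=\sum_i\chi_i\langle u_i,v\rangle^4$. So Assumption 2 holds with $a_i=\chi_i/\chi$ and with $\mathcal N$ equal to the sampling error. Since $\mathbb E\|\mathcal N\|_F^2\le d^4m_8/(n\chi^2)$, Markov's inequality gives $\eta\le\sigma^4$ with probability at least $1-\delta$. Theorem 2 then applies. ∎

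## V. Conclusion

From a sufficiently small Gaussian start, the Euclidean landing iteration converges linearly to a global minimizer, with high probability, for weighted PCA and for nearly decomposable quartics with positive coefficients. For PCA, its dependence on the accuracy can be better than that of constant-step Riemannian GD.

The results have limits. The PCA iterates span a dynamic range of $1/\sigma$, so Theorem 1 does not predict a speedup in standard floating-point arithmetic. The exponents in Theorem 2 are not optimized, and we report no experiments. It remains open whether the first term of (9) can be reduced to order $(\lambda/\nu)\log(d\lambda/(\nu\delta))$. Polynomial bounds from a start of constant norm, or for the canonical field of [1], are also not established here.

## References

[1] Y. Sun, S. Chen, A. Garcia and S. Shahrampour, "Local linear convergence of infeasible optimization with orthogonal constraints," arXiv:2412.05689, 2024.

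[2] P. Ablin and G. Peyré, "Fast and accurate optimization on the orthogonal manifold without retraction," *AISTATS*, 2022.

[3] P. Ablin, S. Vary, B. Gao and P.-A. Absil, "Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints," *JMLR*, 2024.

[4] B. Gao, X. Liu and Y. Yuan, "Parallelizable algorithms for optimization problems with orthogonality constraints," *SIAM J. Sci. Comput.*, 2019.

[5] Y. Zhang, J. Hu, Z. Lai, L. Lin and Z. Wen, "Retraction-free optimization over the Stiefel manifold for the LoRA fine-tuning," arXiv:2607.25299, 2026.

[6] F. Goyens, S. Mataigne and P.-A. Absil, "The sketched landing method for large-scale optimization under orthogonality constraints," arXiv:2605.31505, 2026.

[7] X. Xiong, B. Gao and P.-A. Absil, "A second-order method landing on the Stiefel manifold via Newton–Schulz iteration," arXiv:2605.02838, 2026.

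[8] R. W. Brockett, "Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems," *Linear Algebra Appl.*, 1991.

[9] P.-A. Absil, R. Mahony and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, Princeton University Press, 2008.

[10] H. Liu, A. M.-C. So and W. Wu, "Quadratic optimization with orthogonality constraint: explicit Łojasiewicz exponent and linear convergence of retraction-based line-search and stochastic variance-reduced gradient methods," *Math. Program.*, 2019.

[11] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh, "Gradient descent can take exponential time to escape saddle points," *NeurIPS*, 2017.

[12] F. Alimisis and B. Vandereycken, "Geodesic convexity of the symmetric eigenvalue problem and convergence of steepest descent," *J. Optim. Theory Appl.*, 2024.

[13] H. Chen, X. Chen, M. Elmasri and Q. Sun, "Fast global convergence of gradient descent for low-rank matrix approximation," preprint, 2023.

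[14] R. Ge, F. Huang, C. Jin and Y. Yuan, "Escaping from saddle points: online stochastic gradient for tensor decomposition," *COLT*, 2015.

[15] C. Criscitiello and N. Boumal, "Efficiently escaping saddle points on manifolds," *NeurIPS*, 2019.

[16] Y. Zhai, Z. Yang, Z. Liao, J. Wright and Y. Ma, "Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group," *JMLR*, 2020.

[17] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade and M. Telgarsky, "Tensor decompositions for learning latent variable models," *JMLR*, 2014.

[18] Z. Li, Y. Luo and K. Lyu, "Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning," *ICLR*, 2021.

[19] L. Jiang, Y. Chen and L. Ding, "Algorithmic regularization in model-free overparametrized asymmetric matrix factorization," *SIAM J. Math. Data Sci.*, 2023.

[20] R. Ge, Y. Ren, X. Wang and M. Zhou, "Understanding deflation process in over-parametrized tensor decomposition," *NeurIPS*, 2021.

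[21] G. Ben Arous, C. Gerbelot and V. Piccolo, "Stochastic gradient descent in high dimensions for multi-spiked tensor PCA," preprint, 2024.

[22] Y. Ren, E. Nichani, D. Wu and J. D. Lee, "Emergence and scaling laws in SGD learning of shallow neural networks," preprint, 2025.
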